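# Testing the experience of strategic experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal contracts with an expert who has privately watched $k$ independent runs of an unknown stochastic process. She does not know $k$, but she will observe $n$ new runs. The expert discounts the future and values a contract by its worst-case expected payoff, computed before he looks at his runs. Writing a contract as a fee minus a bounded, nonnegative penalty, we ask how the worst-case expected penalty can vary with experience.

Suppose that the class of allowed processes is closed under equal-weight mixtures and contains arbitrarily many statistically distinguishable processes, as the exchangeable class does. We show that, in the limit of large experience, a schedule $r(x)$ is attainable if and only if $r$ is nonincreasing and $x^n r(x)$ is superadditive. With one new run, only constant schedules survive. With two, the principal can screen experts by the number of cases behind their priors. A finite-sample characterization holds when cases are drawn without replacement from a finite population.

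## 1. Introduction

Experts are often hired for what they have seen. A pharmacologist's prior on the success rate of a new drug matters because she has followed many similar drugs. The weight that such a prior deserves depends on the number of cases behind it, and statisticians summarize this weight by an effective sample size (Morita et al., 2008). However, the cases are usually private, and the expert has reasons to overstate their number.

The literature on strategic experts suggests that little can be done about this. In that literature, a principal, Alice, offers a contract to an expert, Bob. Payments depend on what Bob announces and on the data that follow. Starting with Foster and Vohra (1998) and Sandroni (2003), many results show that an uninformed Bob can do as well as an informed one. Olszewski and Sandroni (2007) prove this for contracts. Al-Najjar and Sandroni (2013) extend it to every class of processes closed under equal-weight mixtures, provided that Bob discounts the future. Since the set of priors is such a class, they conclude that Alice cannot tell whether a prior rests on any information.

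In their model Alice sees one run of the process, such as the trial of one drug. We let her see $n$ independent runs, and we let Bob's type be the number $k$ of earlier runs that he has watched. For $n\geq 2$, the joint laws of the runs do not in general form a convex set. It is known that a failure of convexity can separate perfect knowledge from complete ignorance (Olszewski and Sandroni, 2009; Pomatto, 2021). This does not say whether Alice, with two drugs, can tell an expert who has followed a thousand from one who has followed five hundred.

We answer this question for all types at once. Write a contract as a fee minus a nonnegative penalty. Let $r(x)$ be the worst-case expected penalty of an expert with experience $x$ who reports optimally. For the standard De Finetti classes, and in the limit of large experience, we show that the only restrictions on $r$ are

$$r \text{ is nonincreasing},\qquad (x+x')^n r(x+x')\geq x^n r(x)+(x')^n r(x').$$

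When $n=1$, these conditions force $r$ to be constant, as in the impossibility theorem. In general, penalties can fall like $x^{-(n-1)}$ and no faster, so each replication buys one power of experience. With two runs, Alice can make an expert expect nearly the full penalty while an expert with twice his experience expects about half of it. This remains true however large their samples are.

The closest statistical work studies the information in additional observations (Le Cam, 1974) and the amplification of a sample into a larger one (Axelrod et al., 2020, 2024). There, the fabricated sample must fool a verifier who knows the distribution. Axelrod et al. (2020) ask what changes if the verifier only has a sample of her own. Corollary 1 answers a version of this question, in which the distribution is unrestricted and the forger knows the test. Chen et al. (2023) deter the fabrication of data in a normal location model. Our contracts must protect an honest expert under every allowed process.

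The proofs borrow three tools besides the minmax theorem. The processes that deter exaggeration are built from Blom's (1985) key distribution scheme. The protection of honest experts uses the symmetry argument behind leave-one-out bounds and conformal prediction (Haussler et al., 1994; Vovk et al., 2005). Proposition 3 adapts a conditioning argument used for finite De Finetti theorems (see Berta et al., 2024).

Section 2 describes the model and Section 3 states the results. Section 4 concludes. The proofs are in Section 5.

## 2. Basic definitions

Let $S$ be a finite set with at least two outcomes, and let $\Omega=S^\infty$ have the product topology. A *run* is an element of $\Omega$, and a *process* is an element of $\Delta(\Omega)$. The space $\Delta(\Omega)$ is compact and metrizable in the weak\* topology. A *class* is a nonempty set $\Theta\subseteq\Delta(\Omega)$, and $\bar\Theta$ is its closure. The first definition is due to Al-Najjar and Sandroni (2013).

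**Definition 1.** A class $\Theta$ is *near convex* if $\frac12P+\frac12P'\in\Theta$ for all $P,P'\in\Theta$.

**Definition 2.** A class $\Theta$ is *$\kappa$-separated* if, for every finite nonempty set $Z$, there are processes $Q_z\in\Theta$, $z\in Z$, a period $T$ and a map $d:S^T\to Z$ such that $Q_z(d=z)\geq\kappa$ for all $z$. The class is *rich* if it is $\kappa$-separated for every $\kappa<1$.

By the law of large numbers, a class is rich if it contains the independent, identically distributed processes. It is also rich if it contains the deterministic processes. So, the exchangeable processes, the mixtures of Markov chains, the processes with finite support and the set of all processes are rich, near convex classes.

For a leading example, take $S=\{0,1\}$ and the exchangeable class. A process is then a prior over success rates. A run is the record of one drug whose success rate is drawn from that prior.

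### 2.1. Contracts

Fix $n\geq1$ and a discount factor $\beta\in(0,1)$. At period zero, Bob sends a message $a$ from a set $A$ chosen by Alice. For instance, $A$ may be $\Theta$. Alice then observes $n$ runs $y=(y_1,\dots,y_n)$, period by period. Let $y|_t$ denote their first $t$ periods. Bob's payoff is

$$U(a,y)=\sum_{t=0}^\infty\beta^t u(a,y|_t),$$

where $u$ is a bounded function. We write

$$U(a,y)=f-\ell(a,y),\qquad \ell\geq0,$$

and call the constant $f$ the *fee* and the function $\ell$ the *penalty*. Any upper bound on $U$ can serve as the fee. We regard this choice as part of the contract.

An expert of *type* $k\geq 0$ has private access to $k$ earlier runs. He may use a finite, but arbitrarily long, initial segment of each. So, a *$k$-rule* is a map $\zeta$ from $(S^T)^k$, for some $T$, to the probability measures on $A$ with finite support. Type $0$ is the usual uninformed expert.

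Let $W(\zeta,P)$ be the expected penalty when Bob follows $\zeta$ and all $k+n$ runs are drawn independently from $P$.

**Definition 3.** The *profile* of a contract is the sequence

$$R(k)=\inf_{k\text{-rules }\zeta}\ \sup_{P\in\Theta}W(\zeta,P),\qquad k=0,1,\dots$$

Type $k$ values the contract at $f-R(k)$. This is the maxmin criterion of the literature, applied before Bob consults his runs. If $R(m)<f<R(k)$, then type $m$ accepts the contract and type $k$ rejects it, and a small cost of reporting does not change this. Hence, profiles describe the screening that Alice can achieve.

To compare experts with large samples, we measure experience in large units.

**Definition 4.** A function $r:(0,\infty)\to[0,1]$ is a *limit profile* if there are numbers $N_j\to\infty$ and contracts with penalties in $[0,1]$ whose profiles satisfy

$$R_j(\lfloor xN_j\rfloor)\longrightarrow r(x)\qquad\text{for every }x>0.$$

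We also consider sampling from a finite population. Here Nature chooses a list $\mathbf P\in\Theta^{k+n}$, and one run is drawn independently from each entry. The runs are put in uniformly random order. Bob receives the first $k$ and Alice observes the last $n$. Let $W^*(\zeta,\mathbf P)$ be the expected penalty. The *population profile* is

$$R^*(k)=\inf_{k\text{-rules }\zeta}\ \sup_{\mathbf P\in\Theta^{k+n}}W^*(\zeta,\mathbf P).$$

Constant lists are allowed, so $R\leq R^*$.

## 3. Main result

A function $\varphi$ is *superadditive* if $\varphi(x+x')\geq\varphi(x)+\varphi(x')$ for all $x,x'$ in its domain.

**Proposition 1.** *Let $\Theta$ be a rich, near convex class. A function $r:(0,\infty)\to[0,1]$ is a limit profile if and only if $r$ is nonincreasing and $x^nr(x)$ is superadditive. These conditions are necessary on every near convex class.*

The answer is the same for all rich, near convex classes and for all discount factors. It depends only on the number of replications.

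Superadditivity gives $r(bx)\geq b^{-(n-1)}r(x)$ for every positive integer $b$. This rate is attained by $r(x)=\min\{1,x^{-(n-1)}\}$. When $n=1$, only constant profiles remain. In fact, Lemma 2 shows that $R(k)=R(0)$ for every $k$ in this case. As $k$ grows, type $k$ learns the law of any finite segment uniformly well, and so his value approaches that of a perfectly informed expert. Thus, the case $n=1$ gives back the theorem of Al-Najjar and Sandroni (2013).

Proposition 1 also determines how sharply Alice can separate an expert from one who has a fraction $\alpha$ of his experience.

**Corollary 1.** *Let $\Theta$ be a rich, near convex class. Let $\alpha\in(0,1)$ and $b=\lfloor1/\alpha\rfloor$. Then*

$$\lim_{m\to\infty}\ \sup\,\big[R(\lfloor\alpha m\rfloor)-R(m)\big]=1-b\alpha^n-(1-b\alpha)^n,$$

*where the supremum is over contracts with penalties in $[0,1]$.*

With two runs, the gap is $0.5$ when $\alpha=0.5$ and $0.9$ when $\alpha=0.1$. With ten runs, it is about $0.65$ even when $\alpha=0.9$.

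For finite populations, no large-sample limit is needed. Call a nonnegative sequence $\rho(0),\rho(1),\dots$ *admissible* if it is nonincreasing and

$$\Phi(L)=\binom Ln\rho(L-n)$$

is superadditive on the nonnegative integers, where $\Phi(L)=0$ for $L<n$.

**Proposition 2.** *On any class, every population profile is admissible. Conversely, let $\Theta$ be rich, let $\rho$ be admissible and let $\varepsilon>0$. There is a contract with a finite horizon and penalties in $[0,\rho(0)]$ such that*

$$|R^*(k)-\rho(k)|\leq\varepsilon\qquad\text{for all }k.$$

*If $\Theta$ is also near convex, the same contract satisfies $|R(k)-\rho(k)|\leq\varepsilon$ for all $k$.*

In this contract, Bob reports a list of his cases, each reduced to a finite label. Equivalently, he announces an empirical prior and its sample size. Reporting truthfully, up to a cap on the length of the list, is nearly optimal for every type.

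Finally, richness can be weakened if Alice only needs some separation among highly experienced experts. Call $\Theta$ *nearly dominated* if, for every $\eta>0$, there is a finite measure $\nu$ on $\Omega$ such that $P(E)\leq\nu(E)+\eta$ for all $P\in\Theta$ and all events $E$ that depend on finitely many periods.

**Proposition 3.** *Let $\Theta$ be near convex. A nonconstant limit profile exists if and only if $n\geq2$ and $\Theta$ is not nearly dominated.*

### 3.1. Intuition behind the proof

Superadditivity comes from merging two difficult environments. Take one that is worst for experience $x$ and, independently, one that is worst for experience $x'$. Mix them with weights proportional to $x$ and $x'$. An expert with experience $x+x'$ has about $x$ units of data on the first. With probability $(x/(x+x'))^n$, all of Alice's runs come from the first environment, and the rest of his data is then useless. The same holds for the second.

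For the converse, we need data that cannot be forged. Suppose that each run carries a vector drawn from a secret subspace, on which a public bilinear form vanishes. One fresh vector lets Alice check a long list, because a vector outside the subspace is almost never orthogonal to it. Bob can produce linear combinations of the vectors he has seen, but almost never anything else in the subspace. So, the number of independent vectors that pass the check is bounded by his experience.

The remaining difficulty is that an honest expert must be protected under processes with no such structure. Alice therefore pools her runs with Bob's list and divides the pool into cells, by a procedure that ignores who supplied each run. She penalizes Bob only if all her runs fall in one cell. If he is honest, her runs are a random subset of the pool. Superadditivity then says precisely that his worst case is a single cell containing everything.

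## 4. Conclusion

On a rich, near convex class, replication determines how much can be learned about an expert's experience. One run reveals nothing. With $n$ runs, the attainable limit profiles are exactly the nonincreasing functions for which $x^nr(x)$ is superadditive. In particular, two runs suffice to test, by self-selection, whether a prior rests on as many cases as its author claims.

The number of runs that Alice needs does not grow with Bob's experience, but in our construction their length does. So does the nominal penalty, which must offset discounting. As elsewhere in this literature, deterrence relies on Bob's inability to rule out an unfavorable process. For independent runs, we have a necessary condition (Lemma 2) and a sufficient condition (Proposition 2) at finite $k$, and they agree in the limit. We leave open the exact finite-sample characterization in that model.

## 5. Proofs

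We use the following special case of Fan's theorem.

**Theorem 5.1** (Fan, 1953). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex subset of a vector space. Let $H:X\times Y\to\mathbb R$ be affine in each argument and continuous in the first. Then $\max_X\inf_YH=\inf_Y\max_XH$.*

**Lemma 1.** *Fix a contract and a type $k$.*

*(a) The suprema that define $R(k)$ and $R^*(k)$ are unchanged if $\Theta$ is replaced by $\bar\Theta$.*

*(b) There is a probability measure $\mu_k$ on $\bar\Theta$ such that $\int W(\zeta,P)\,d\mu_k\geq R(k)$ for every $k$-rule $\zeta$. Likewise, there is $\mu_k^*$ on $\bar\Theta^{k+n}$ such that $\int W^*(\zeta,\mathbf P)\,d\mu_k^*\geq R^*(k)$ for every $k$-rule $\zeta$.*

*(c) If $\Theta$ is near convex, then $\bar\Theta$ is convex.*

**Proof.** Since $u$ is bounded and $\beta<1$, the penalty is approximated, uniformly in $a$ and $y$, by functions that depend on finitely many periods of $y$. For such a function and a fixed rule, the expected penalty is a polynomial in finitely many cylinder probabilities. So, $W(\zeta,\cdot)$ and $W^*(\zeta,\cdot)$ are continuous. This gives (a).

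The $k$-rules form a convex set. Part (b) follows from Theorem 5.1, with $X=\Delta(\bar\Theta)$ or $X=\Delta(\bar\Theta^{k+n})$. For (c), repeated halving shows that $\Theta$ contains all finite mixtures of its elements with dyadic weights. Now take limits. $\square$

Both $R$ and $R^*$ are nonincreasing, because Bob can ignore his last run. In the population model, the remaining runs are then those of a random sublist, in uniformly random order.

**Lemma 2.** *Let $\Theta$ be near convex. Let $p_1,\dots,p_b\geq0$ sum to one, and let $m,k_1,\dots,k_b$ be nonnegative integers. Then*

$$R(m)\geq\sum_{i=1}^b p_i^n\,\Pr\{\mathrm{Bin}(m,p_i)\leq k_i\}\,R(k_i).\tag{5.1}$$

*In particular, if $n=1$ then $R(m)=R(0)$ for all $m$.*

**Proof.** Fix an $m$-rule $\zeta$. Draw $P_i$ from $\mu_{k_i}$, independently across $i$, and let $P=\sum_ip_iP_i\in\bar\Theta$. Generate each run by first drawing a component $i$ with probability $p_i$ and then drawing from $P_i$.

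Let $E_i$ be the event that all of Alice's runs, and at most $k_i$ of Bob's, come from component $i$. These events are disjoint, and

$$\Pr(E_i)=p_i^n\Pr\{\mathrm{Bin}(m,p_i)\leq k_i\}.$$

Condition on an assignment of components that lies in $E_i$. The runs from the other components are independent of $P_i$ and of the runs drawn from it. So, type $k_i$ can simulate them, put his own runs in the positions assigned to $i$, and apply $\zeta$. This is a $k_i$-rule. By Lemma 1(b), the conditional expected penalty is at least $R(k_i)$.

Penalties are nonnegative outside $\bigcup_i E_i$. Hence, $\sup_{P\in\bar\Theta}W(\zeta,P)$ is at least the right side of (5.1), and Lemma 1(a) gives the inequality.

If $n=1$, take $p_i=1/b$ and $k_i=0$. Then $R(m)\geq(1-1/b)^mR(0)$. Let $b\to\infty$. $\square$

**Lemma 3.** *On any class, $R^*$ is admissible.*

**Proof.** Let $L=L_1+L_2\geq n$, since otherwise there is nothing to prove. Fix an $(L-n)$-rule $\zeta$. Draw two lists independently, of lengths $L_1$ and $L_2$. List $i$ is drawn from $\mu^*_{L_i-n}$ if $L_i\geq n$, and is arbitrary otherwise. Let Nature use their concatenation.

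Alice's runs all come from list $i$ with probability $\binom{L_i}n/\binom Ln$, and these two events are disjoint. Given the event for $i$, the runs of list $i$ appear in uniformly random order. Bob holds the first $L_i-n$ of them, randomly interleaved with the runs of the other list, which are independent of them and of Alice's runs. Type $L_i-n$ can simulate the other list and the interleaving. So, the conditional expected penalty is at least $R^*(L_i-n)$. By Lemma 1(a),

$$\binom LnR^*(L-n)\geq\sum_{i:\,L_i\geq n}\binom{L_i}nR^*(L_i-n).\qquad\square$$

The next lemma contains the construction.

**Lemma 4.** *Let $\Theta$ be $\kappa$-separated and let $\rho$ be admissible. Fix an integer $K\geq1$ and $\delta\in(0,1)$. There is a contract with a finite horizon and penalties in $[0,\rho(0)]$ such that, for all $k$,*

$$\kappa^n(1-\delta)\,\rho(\min\{k,K\})\leq R^*(k)\leq\rho(\min\{k,K\}).\tag{5.2}$$

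*If $\Theta$ is also near convex, then $R(k)$ satisfies the same bounds.*

**Proof.** *Step 1: the contract.* Let $\mathbb F$ be a field with $q$ elements, where $q$ is a power of two and $q\geq(Kn+K+n)/\delta$. Let $D=K+n$ and $Z=\mathbb F^D\times\mathbb F^D$. We call the elements of $Z$ *labels*. Two labels $(v,w)$ and $(v',w')$ are *linked* if

$$v\cdot w'=v'\cdot w.$$

This relation is reflexive and symmetric.

Consider a list $(z_1,\dots,z_L)$ of labels. The *neighborhood* of index $i$ is the set of all $j$ such that $z_j$ is linked to $z_i$. Index $i$ is *free* if $z_i$ is not in the linear span of $\{z_j:j\neq i\}$. Partition the free indices into *cells*, putting two of them in the same cell when their neighborhoods are equal.

Take $Q_z$, $T$ and $d$ from Definition 2 for this set $Z$. A message is a list of at most $K$ labels. At period $T$, Alice applies $d$ to each of her $n$ runs and appends the resulting labels to Bob's list. If her $n$ indices all lie in one cell $C$, the penalty is $\ell=\rho(|C|-n)$. Otherwise, $\ell=0$. She pays the fee at period zero and charges $\beta^{-T}\ell$ at period $T$. These transfers are bounded.

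*Step 2: the upper bound.* Let $k'=\min\{k,K\}$ and $L=k'+n$. Suppose that Bob applies $d$ to his first $k'$ runs and reports the results. For every $\mathbf P$, the combined list of $L$ labels is exchangeable. Moreover, permuting the list permutes its cells. So, the expected penalty is unchanged if Alice's indices are replaced by an independent, uniformly drawn set of $n$ indices. It therefore equals

$$E\left[\sum_{C:\,|C|\geq n}\frac{\binom{|C|}n}{\binom Ln}\,\rho(|C|-n)\right]=\frac{E\left[\sum_C\Phi(|C|)\right]}{\binom Ln}.$$

The cells are disjoint, and $\Phi$ is nonnegative and superadditive. Hence, $\sum_C\Phi(|C|)\leq\Phi(L)$. It follows that $R(k)\leq R^*(k)\leq\rho(k')$.

*Step 3: an unfavorable environment.* Draw $M$ uniformly from the symmetric $D\times D$ matrices over $\mathbb F$, and let

$$G=\{(v,Mv):v\in\mathbb F^D\}.$$

Since $M$ is symmetric, any two labels in $G$ are linked. Given $M$, generate each of the $k+n$ runs independently, by drawing a *true label* $z$ uniformly from $G$ and then drawing the run from $Q_z$.

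This is a random choice of a list in the population model. If $\Theta$ is near convex, it is also a random choice of the single process

$$P_M=q^{-D}\sum_{z\in G}Q_z,$$

which belongs to $\Theta$ because $q^D$ is a power of two. So, both lower bounds follow if every $k$-rule has expected penalty at least $\kappa^n(1-\delta)\rho(k')$ in this environment.

*Step 4: three unlikely events.* Fix a $k$-rule. Let $V\subseteq G$ be the span of the true labels of Bob's runs, so that $\dim V\leq k$. Let $e_1,\dots,e_n$ be the true labels of Alice's runs. Given $M$ and Bob's report, these are independent and uniform on $G$.

(i) *Some reported label lies in $G\setminus V$.* Condition on Bob's true labels $(v_i,w_i)$, his runs and his report. Then $M$ is uniform among the symmetric matrices with $Mv_i=w_i$ for all $i$. Let $(v,w)$ be a reported label.

If $v$ is in the span of the $v_i$, then $(v,w)\in G$ implies $(v,w)\in V$. Otherwise, choose $h\in\mathbb F^D$ with $h\cdot v=1$ and $h\cdot v_i=0$ for all $i$. For each $c\in\mathbb F$, the map $M\mapsto M+c\,hh^{\top}$ preserves the conditional law of $M$ and adds $ch$ to $Mv$. Hence, $Mv=w$ has conditional probability at most $1/q$. So, event (i) has probability at most $K/q$.

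(ii) *Some reported label outside $G$ is linked to some $e_i$.* A label $(v,w)$ is linked to $e_i=(v',Mv')$ exactly when $v'\cdot(w-Mv)=0$. If $w\neq Mv$, this has probability $1/q$. So, event (ii) has probability at most $Kn/q$.

(iii) *Some $e_i$ is in the span of the reported labels and the other $e_j$.* That span has at most $q^{K+n-1}=q^{D-1}$ elements, while $e_i$ is uniform on a set with $q^D$ elements. So, event (iii) has probability at most $n/q$.

With probability at least $1-\delta$, none of these events occurs. Given $M$, the report and all true labels, the map $d$ recovers $e_1,\dots,e_n$ from Alice's runs with probability at least $\kappa^n$.

*Step 5: the lower bound.* Suppose that $d$ recovers these labels and that none of (i)–(iii) occurs. Since (iii) fails, Alice's indices are free. Since (ii) fails, the neighborhood of each of them consists exactly of the indices whose labels lie in $G$. So, they all lie in one cell $C$.

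Any reported label in $C$ is linked to $e_1$. Hence, it lies in $G$ and, since (i) fails, in $V$. Labels at free indices are linearly independent, so $C$ contains at most $\dim V\leq k$ reported labels. It also contains at most $K$ of them. Thus, $|C|-n\leq k'$, and the penalty is at least $\rho(k')$. This happens with probability at least $\kappa^n(1-\delta)$, and the penalty is nonnegative otherwise. $\square$

**Lemma 5.** *Let $r:(0,\infty)\to[0,1]$ be nonincreasing, with $\varphi(x)=x^nr(x)$ superadditive. Then $r$ is continuous. If $\Theta$ is near convex and $\kappa$-separated, then for every integer $N\geq2$ there is a contract with penalties in $[0,1]$ such that*

$$\kappa^n\left(1-\frac1N\right)r\!\left(\frac{k+n}N\right)\leq R(k)\leq r\!\left(\frac{k+n}N\right)\qquad\text{for all }k\leq N^2.$$

**Proof.** The function $\varphi$ is nonnegative and superadditive, so it is nondecreasing. Hence, $(x/x')^nr(x)\leq r(x')\leq r(x)$ whenever $x<x'$, and $r$ is continuous.

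Let $\rho(k)=r((k+n)/N)$. This sequence is nonincreasing. For $L\geq1$,

$$\Phi(L)=N^nc(L)\,\varphi(L/N),\qquad\text{where } c(L)=\binom Ln\Big/L^n.$$

The function $c$ is nondecreasing. So, for $L_1,L_2\geq 1$,

$$\Phi(L_1+L_2)\geq N^nc(L_1+L_2)\big[\varphi(L_1/N)+\varphi(L_2/N)\big]\geq\Phi(L_1)+\Phi(L_2).$$

Thus, $\rho$ is admissible. Apply Lemma 4 with $K=N^2$ and $\delta=1/N$. $\square$

**Proof of Proposition 1.** If $r$ satisfies the two conditions, apply Lemma 5 with $\kappa=1-1/N$ and let $N\to\infty$. By continuity, $r$ is a limit profile.

Conversely, let $\Theta$ be near convex and let $r$ be a limit profile. It is nonincreasing because each $R_j$ is. Take $x_1,x_2>0$ and $0<x<x_1+x_2$. Apply (5.1) with

$$p_i=\frac{x_i}{x_1+x_2},\qquad m=\lfloor xN_j\rfloor,\qquad k_i=\lfloor x_iN_j\rfloor.$$

Since $p_ix<x_i$, both binomial probabilities tend to one. Hence,

$$r(x)\geq p_1^nr(x_1)+p_2^nr(x_2)\qquad\text{whenever }x<x_1+x_2.\tag{5.3}$$

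Fix $\delta>0$. For $s>0$, applying (5.3) to the pair $s,2\delta s$ gives

$$r((1+\delta)s)\geq(1+2\delta)^{-n}r(s).$$

Applying (5.3) to the pair $(1+\delta)x_1,(1+\delta)x_2$ now gives

$$r(x_1+x_2)\geq\sum_{i=1}^2p_i^n\,r((1+\delta)x_i)\geq(1+2\delta)^{-n}\sum_{i=1}^2p_i^n\,r(x_i).$$

Let $\delta\to0$ and multiply by $(x_1+x_2)^n$. $\square$

**Proof of Corollary 1.** Let $\gamma=1-b\alpha\in[0,\alpha)$ and $g=b\alpha^n+\gamma^n\leq 1$. Take any sequence of contracts with penalties in $[0,1]$ and any sequence $m_j\to\infty$. By Helly's selection theorem, the monotone functions $x\mapsto R_j(\lfloor xm_j\rfloor)$ converge pointwise along a subsequence to a limit profile $r$. Split $1$ into $b$ parts equal to $\alpha$ and, if $\gamma>0$, one part equal to $\gamma$. Proposition 1 gives $r(1)\geq g\,r(\alpha)$. So, $r(\alpha)-r(1)\leq1-g$, which proves the upper bound.

For the lower bound, let

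$$r(x)=\sup\Big\{\sum_ip_i^n:\ \sum_ip_i=1,\ 0\leq p_i\leq\alpha/x\Big\},$$

where the supremum is over finite sequences. This function is nonincreasing. Also, $x^nr(x)$ is the supremum of $\sum_ix_i^n$ over partitions of $x$ into parts of size at most $\alpha$. It is superadditive because partitions can be joined. Clearly $r(\alpha)=1$. By convexity of $p^n$, it is optimal to give all positive parts but one the maximal size, so $r(1)=g$. Apply Lemma 5 with $N=m$ and $\kappa=1-1/m$. $\square$

**Proof of Proposition 2.** The first claim is Lemma 3. For the others, choose $K$ such that $\rho(K)-\lim_k\rho(k)\leq\varepsilon$. Choose $\kappa<1$ and $\delta>0$ such that $[1-\kappa^n(1-\delta)]\rho(0)\leq\varepsilon$. Now apply Lemma 4. $\square$

**Proof of Proposition 3.** If $n=1$, all profiles are constant by Lemma 2. So, let $n\geq2$.

*Suppose that $\Theta$ is not nearly dominated,* and let $\eta>0$ be a value for which the condition fails. Given an integer $J$, choose $Q_j\in\Theta$ and events $E_j$, $j=1,\dots,J$, recursively so that each $E_j$ depends on finitely many periods and

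$$Q_j(E_j)>\frac{2J}\eta\sum_{i<j}Q_i(E_j)+\eta.$$

Then $Q_j(E_j)>\eta$, and $Q_i(E_j)<\eta/(2J)$ for $i<j$. Let $d$ assign to a run the largest $j$ such that the run is in $E_j$, or $1$ if there is none. Then $Q_j(d=j)\geq\eta/2$. So, $\Theta$ is $(\eta/2)$-separated.

Let $r(x)=\min\{1,x^{-(n-1)}\}$. The function $x^nr(x)$ is superadditive because $x^{n-1}r(x)$ is nondecreasing. By Lemma 5 and Helly's theorem, some limit profile lies between $(\eta/2)^nr$ and $r$. It is positive and tends to zero, so it is not constant.

*Suppose that $\Theta$ is nearly dominated.* Fix $\eta>0$, a corresponding measure $\nu$, and a contract with penalties in $[0,1]$. Let

$$\gamma_k=2\eta+\sqrt{n\,\nu(\Omega)/(k+1)}.$$

We show that

$$R(k)\leq R(m)+n\gamma_k\qquad\text{for all }k,m.\tag{5.4}$$

Since $\nu$ does not depend on the contract and $\eta$ is arbitrary, this makes every limit profile constant.

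Fix an $m$-rule $\zeta$ and $\delta>0$. Choose $T$ so that $\zeta$ uses at most $T$ periods and $\ell$ is uniformly within $\delta$ of a $[0,1]$-valued penalty that depends on the first $T$ periods. We view all measures as vectors on $S^T$. Draw $P$ from $\mu_k$, and draw $X_1,X_2,\dots$ independently from $P$. Let $H=\min\{P,\nu\}$ coordinatewise, so that $\|P-H\|_1\leq\eta$. This bound holds on $\bar\Theta$ by continuity. Define

$$P_j=E[P\mid X_1,\dots,X_j],\qquad H_j=E[H\mid X_1,\dots,X_j].$$

For vectors $h$ that vanish where $\nu$ does, let $\|h\|^2=\sum_{s:\,\nu(s)>0}h(s)^2/\nu(s)$. Then $\|H\|^2\leq1$ and $\|h\|_1\leq\sqrt{\nu(\Omega)}\,\|h\|$. Martingale increments are orthogonal, so

$$\sum_{j=0}^kE\|H_{j+n}-H_j\|^2\leq n.$$

Choose $j\leq k$ whose term is at most $n/(k+1)$. By orthogonality again, $E\|H_{j+i}-H_j\|^2\leq n/(k+1)$ for $0\leq i\leq n$. Hence, $E\|P_{j+i}-P_j\|_1\leq\gamma_k$ for these $i$.

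Given the earlier draws, $X_{j+i+1}$ has law $P_{j+i}$. Couple the draws one at a time. Then $(X_{j+1},\dots,X_{j+n})$ agrees, except with probability at most $n\gamma_k$, with $n$ draws that are independent with law $P_j$ given $X_1,\dots,X_j$.

Let type $k$ compute $P_j$ from his first $j$ runs, simulate $m$ runs from $P_j$, and apply $\zeta$. Jointly with those $j$ runs, Alice's runs have the law of $X_{j+1},\dots,X_{j+n}$. Moreover, $P_j$ is the marginal of a process in $\bar\Theta$, since this set is compact and convex. So, by Lemma 1(a), the expected penalty of this $k$-rule under $\mu_k$ is at most

$$\sup_{P\in\Theta}W(\zeta,P)+n\gamma_k+2\delta.$$

By Lemma 1(b), it is at least $R(k)$. Let $\delta\to0$ and take the infimum over $\zeta$ to obtain (5.4). $\square$
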